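# The Limits of Deterministic Simulation in the Random-Order Arrival Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Borodin, Karavasilis and Zhang ask whether a randomized online algorithm under adversarial order can outperform every deterministic algorithm in the random-order model (ROM). They conjecture that an algorithm using one random bit can always be simulated with little loss.

We show that random order can be useless even when all items are distinct and the problem is *stable*, meaning that any one decision can be replaced by a default while changing the objective by at most 1. Consider online set cover in which each element lies in at least half of the sets, with no bound on the number of sets. A randomized algorithm is $O(\log n)$-competitive, but every deterministic algorithm has ratio at least $n$ on some $n$ elements, *in every arrival order*. For a packing variant with revoking, the ratios are $2$ and $n$. We also construct a request-answer game that refutes the 1-bit conjecture.

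We then determine the worst-case additive loss of deterministic simulation for stable problems with distinct items. It is $(1+o(1))\ln L/\ln\ln L$ when items have $L$ bits. It is $(1+o(1))\,q/\ln q$ when there are $q$ possible answers and neither feasibility nor value depends on the arrival order. Both bounds are tight, including the leading constant. The simulations allow any number of random bits and do not need to know $n$, but they are not computationally efficient.

## 1 Introduction

An adversary that knows a deterministic online algorithm can predict each of its decisions. There are two standard ways to prevent this. We can give the algorithm random bits and make the adversary fix the input sequence without seeing them. Alternatively, as in the random-order model (ROM), we can keep the algorithm deterministic and shuffle the items that the adversary has chosen. A shuffle of $n$ distinct items carries $\log_2 n!$ bits of entropy, and it also takes away the adversary's control of the order. One might therefore expect it to be at least as useful as a supply of random bits.

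Borodin, Karavasilis and Zhang [8] initiated a systematic study of this expectation. They extract one bit from the arrival order and use it to derandomize algorithms for knapsack, interval selection and scheduling. They ask whether some problem, natural or contrived, favors randomized algorithms under adversarial order. They leave open the possibility that, for all request-answer games [5], a randomized ratio $\rho$ implies a deterministic ROM ratio $f(\rho)$. They conjecture that a simulation with little loss exists at least for *1-bit barely random* algorithms, which use a fair coin to choose between two deterministic algorithms.

Some separations are immediate. In ski rental all requests are identical, so the usual advantage of randomization [15] survives a shuffle. The knapsack lower bound in the appendix of [8] uses $n-1$ identical items and one ruinous irrevocable decision. In such examples the algorithm must act before any entropy is available. The question of substance is what happens when entropy is plentiful and no single decision matters much.

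### 1.1 Our Results

We show that no function $f$ exists even in that setting. We then determine the exact asymptotic loss under two restrictions that make simulation possible.

Our first separation is for *dense set cover*, where every element belongs to at least half of the $m$ sets. Buying random sets is $O(\log n)$-competitive for every $m$. If $m$ is large enough, then for each deterministic algorithm there are $n$ distinct elements that one set covers, but on which the algorithm buys at least $n$ sets in every order (Theorem 2). The same inputs give ratios $2$ and $n$ for a packing problem with revoking (Theorem 4).

Our second separation applies to every game with finitely many answers. We re-encode its items so that randomized algorithms keep their guarantees, while deterministic ROM algorithms gain nothing over deterministic algorithms under adversarial order (Theorem 6). The resulting games are contrived. One of them refutes the 1-bit conjecture for request-answer games (Corollary 7).

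Table 1 summarizes the additive loss of the best simulation, which we call the *price of determinism*. A game is *symmetric* if feasibility and value depend only on which items receive which answers. A finite price preserves the competitive ratio and changes only the additive constant.

| Class of stable games | Worst-case price on distinct items | Result |
|---|---|---|
| Symmetric, $q$ answers | $(1+o(1))\,q/\ln q$; below $4.24$ for $q=2$ | Theorems 9, 12 |
| $L$-bit items, symmetric or not | $(1+o(1))\ln L/\ln\ln L$ | Theorems 10, 12 |
| Symmetric, no bound on $q$ or $L$ | Unbounded | Theorem 2 |
| Not necessarily symmetric, $q=2$, no bound on $L$ | Unbounded, even for one random bit | Corollary 7 |

*Table 1. The $o(1)$ terms are for $q\to\infty$ and $L\to\infty$. The finite bounds do not depend on $n$.*

The first row gives deterministic ROM algorithms for vector balancing and edge coloring whose guarantees are impossible under adversarial order (Section 4.4). Section 5 extends it to inputs with repeated items.

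The closest earlier work is [8], whose simulations are designed problem by problem. Li [18] extracts a longer seed from the arrival order in order to color three-colorable graphs. Randomization can be eliminated when observations are atomless [10], and Karisani et al. [14] use a continuous arrival time for this purpose. The ROM provides no such observation. Cohen et al. [9] show that random samples cannot replace coins in adaptive data analysis, but their adversary interacts with the algorithm. Ours fixes the input in advance.

To the best of our knowledge, the results in Table 1 are new. We credit the techniques we borrow where they are used.

## 2 Preliminaries

A *request-answer game*, or simply a game, has a set $U$ of items and a set $A$ of answers. For each finite sequence $\sigma$ of items, it specifies the feasible answer sequences of the same length and a real value for each. The empty sequence has value 0.

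A deterministic algorithm chooses its $t$-th answer as a function of the first $t$ items, and its answers must be feasible on every input. A randomized algorithm is a distribution over deterministic algorithms. We place no limit on computation. Answers are irrevocable except in Section 3.3.

Let $\mathrm{Alg}(\sigma)$ be the expected value of an algorithm on $\sigma$, and let $\mathrm{Opt}(\sigma)$ be the optimal value. For a multiset $S$, let $\mathrm{Alg}(S)$ and $\mathrm{Opt}(S)$ be their averages over a uniformly random order of $S$. An algorithm is *$(\rho,\beta)$-competitive*, where $\beta\ge0$, if
$$\mathrm{Opt}\le\rho\,\mathrm{Alg}+\beta .$$
Under adversarial order this must hold for every $\sigma$, and in the ROM it must hold for every $S$. For minimization problems the inequality is $\mathrm{Alg}\le\rho\,\mathrm{Opt}+\beta$. When we state additive losses, we treat a cost as a negative value.

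A game is **stable** if it has an answer $\bot$ with the following property: replacing any one answer of a feasible sequence by $\bot$ preserves feasibility and changes the value by at most 1. For example, $\bot$ may reject an item in an unweighted packing problem, open a private bin, or buy a set for one element alone.

The *outcome* of a run is its multiset of (item, answer) pairs. A game is **symmetric** if feasibility and value depend only on the outcome.

The **price of determinism** of a game is the infimum of the numbers $\lambda$ such that, for every randomized Alg, some deterministic Det satisfies
$$\mathrm{Det}(S)\ge\mathrm{Alg}(S)-\lambda\qquad\text{for every finite set $S$ of distinct items.}$$
Here Alg may itself exploit the random order. In our lower bounds it does not need to.

## 3 Separating Randomization from Random Order

### 3.1 Inputs That Are Hard in Every Order

Under adversarial order, we defeat an algorithm by choosing each item in response to the earlier ones. Under random order this is circular, since each item must respond to all the others. We break the circle by drawing the items from finite families of rapidly increasing size, starting with the largest family. This is the device behind Shelah's cube lemma [22], and it is also familiar from hat-guessing games.

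Call a subset $x\subseteq[m]$ *dense* if $|x|\ge m/2$.

**Lemma 1.** *For all integers $n\ge1$ and $h\ge2$ there is an $m$ with the following property. Let $\Phi$ assign a set of at most $n$ points of $[m]$ to each sequence of fewer than $n$ dense subsets. Then there are distinct dense subsets $x_1,\dots,x_n$ such that:*

1. *$|x_1\cap\dots\cap x_n|\ge(1-1/h)\,m$;*
2. *$\Phi(\sigma)\cap x_j=\emptyset$ for every $j$ and every sequence $\sigma$ of fewer than $n$ members of $\{x_i:i\ne j\}$, with repetitions allowed.*

*Proof.* Define
$$K_1=n^n,\qquad B_j=h2^jK_j,\qquad K_{j+1}=K_j\binom{B_j}{K_j},\qquad m=B_1B_2\cdots B_n .$$
For each $j$, partition $[m]$ into $B_j$ equal blocks, and let $Y_j$ be the family of all unions of exactly $K_j$ of these blocks. Then $K_j=n^n\prod_{i<j}|Y_i|$. Each member of $Y_j$ has size $m/(h2^j)$, and any $K_j$ points lie together in some member of $Y_j$.

We choose $y_j\in Y_j$ for $j=n,n-1,\dots,1$, in that order, and put $x_j=[m]\setminus y_j$. Suppose that $y_{j+1},\dots,y_n$ have been chosen. For each tuple $(y'_1,\dots,y'_{j-1})\in Y_1\times\dots\times Y_{j-1}$, consider all sequences $\sigma$ of length less than $n$ whose entries are complements of
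$$y'_1,\dots,y'_{j-1},\,y_{j+1},\dots,y_n .$$
There are at most $n^{n-1}$ such sequences for each tuple. The union of all the sets $\Phi(\sigma)$ therefore has at most $n^n\prod_{i<j}|Y_i|=K_j$ points. Choose $y_j\in Y_j$ to contain this union.

The sets $y_1,\dots,y_{j-1}$ chosen afterwards form one of the tuples considered, which proves (2). The sets $y_j$ have different sizes, and these sizes sum to less than $m/h$. Hence the $x_j$ are distinct and dense, and (1) holds. ∎

### 3.2 Dense Set Cover

**Input:** A number $m$ of sets, known in advance, and a sequence of elements. Each element is given by the list $x\subseteq[m]$ of the sets that contain it, where $|x|\ge m/2$.

**Output:** When an uncovered element arrives, the algorithm must buy a set containing it. It may buy additional sets at any time.

**Objective:** To minimize the number of sets bought.

Online set cover was introduced by Alon et al. [2]. Gupta, Kehne and Levin [13] give a randomized $O(\log mn)$-competitive algorithm in the ROM. As in [13], the elements are not known before they arrive. Dense instances were studied offline by Karpinski and Zelikovsky [16].

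Giving each set weight $2/m$ is a fractional cover of any dense instance, so a good algorithm only has to round it. Let Sample be the algorithm that buys independent uniformly random sets until the current element is covered.

**Theorem 2.** *On every sequence of $n$ dense elements, Sample buys at most $\lceil\log_2n\rceil+2$ sets in expectation. On the other hand, let $h\ge2$ and let $m=m(n,h)$ be as in Lemma 1. For every deterministic algorithm there are $n$ distinct dense elements such that, in every order:*

- *$\mathrm{Opt}=1$;*
- *Sample buys at most $h/(h-1)$ sets in expectation;*
- *the deterministic algorithm buys at least $n$ sets.*

*Proof.* Sample makes more than $t$ draws only if its first $t$ draws all miss some element. This has probability at most $\min\{1,n2^{-t}\}$. Summing over $t\ge0$ gives the first claim.

Given a deterministic algorithm, let $\Phi(\sigma)$ consist of the first $n$ sets it buys on $\sigma$, or all of them if it buys fewer. Take the elements from Lemma 1. A fraction at least $1-1/h$ of the sets contain all of them. This gives the claims about Opt and Sample.

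Suppose that in some order the algorithm buys fewer than $n$ sets. When $x_j$ arrives after a prefix $\sigma$, all sets bought so far lie in $\Phi(\sigma)$, so $x_j$ is uncovered. Thus each of the $n$ arrivals forces a purchase, a contradiction. ∎

The lower bound holds even if the algorithm knows $n$. Since Lemma 1 allows repetitions, it also extends to i.i.d. inputs from an unknown distribution. On $n$ uniform draws from $\{x_1,\dots,x_n\}$, the algorithm buys at least as many sets as there are distinct draws. This is at least $(1-1/e)n$ in expectation.

The number of sets in Theorem 2 grows as a tower of exponentials in $n$. A smaller gap, still unbounded, appears much sooner.

**Proposition 3.** *Let $m=2n^{n+1}$. For every deterministic algorithm there are $n$ distinct elements such that half of the sets contain all of them, and the algorithm's expected cost in the ROM is at least $\sum_{i=1}^n1/i=\Omega(\log\log m)$.*

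*Proof.* Use the same $\Phi$. Choose $y_1\subset\dots\subset y_n$ in increasing order of index, with $|y_j|=jn^n$ and $x_j=[m]\setminus y_j$. We require $y_j$ to contain $\Phi(\sigma)$ for every sequence $\sigma$ of fewer than $n$ members of $\{x_1,\dots,x_{j-1}\}$. This is possible because these sets have at most $n^n$ points in total.

Unless the algorithm buys $n$ sets anyway, $x_j$ forces a purchase whenever it precedes all of $x_{j+1},\dots,x_n$. That event has probability $1/(n-j+1)$. ∎

### 3.3 Dense Maximum Coverage with Revoking

**Input:** Numbers $m$ and $k$, known in advance, and a sequence of dense elements.

**Output:** Each arriving element is rejected or assigned to a set containing it. An accepted element may later be revoked, but not reassigned. The elements held at any time may use at most $k$ different sets.

**Objective:** To maximize the number of elements held at the end.

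Like most of the applications in [8], this is a packing problem with revoking.

**Theorem 4.** *Dense maximum coverage has a randomized $1/(1-2^{-k})$-competitive algorithm under adversarial order. For $m=m(n,2)$ and every deterministic algorithm, there are $n$ distinct elements on which $\mathrm{Opt}=n$ and the algorithm holds at most $k$ elements in every order.*

*Proof.* The randomized algorithm draws $k$ independent uniform sets at the start and accepts every element contained in one of them. Each element is accepted with probability at least $1-2^{-k}$.

Given a deterministic algorithm, let $\Phi(\sigma)$ be the collection of all sets to which it has ever assigned an element on input $\sigma$. Take the elements from Lemma 1. One set contains them all, so $\mathrm{Opt}=n$. A set to which the algorithm assigns an element contains no later element. Hence no two accepted elements share a set, and at most $k$ can be held. ∎

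For $k=1$ the two ratios are $2$ and $n$. Since $\mathrm{Opt}=n$, the separation survives the additive $o(\mathrm{Opt})$ term allowed in [8].

### 3.4 One-Bit Barely Random Algorithms

Let $G$ be a game with item set $U$ and a finite answer set. We define a game $G^*$ with the same answers. Each of its items has a *level* $i\ge1$, and we define the items by recursion on the level.

An *$i$-view* is a finite sequence whose entries are items of level less than $i$ or integers at least $i$. An item of level $i$ is a pair $(i,T)$, where $T$ maps a finite set of $i$-views into $U$.

When $(i,T)$ arrives, its *view* $u$ is the sequence of earlier items, with each item of level at least $i$ replaced by its level. If $T(u)$ is defined, the item *issues* the request $T(u)$. Otherwise it is idle and its answer is ignored. Feasibility and value in $G^*$ are those of $G$ on the issued requests and their answers. In particular, $G^*$ is stable whenever $G$ is.

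An *adaptive adversary of length $n$* for $G$ is a map Adv from answer sequences of length less than $n$ to $U\cup\{\text{stop}\}$. If it stops on a sequence, it must stop on every extension. A *play* of Adv consists of requests $r_1,\dots,r_\ell$ and answers $a_1,\dots,a_\ell$ with $r_t=\mathrm{Adv}(a_1,\dots,a_{t-1})$, where either $\ell=n$ or $\mathrm{Adv}(a_1,\dots,a_\ell)=\text{stop}$.

**Lemma 5.** *Let Adv be an adaptive adversary of length $n$ for $G$, and let Det be a deterministic algorithm for $G^*$. There are $n$ distinct items such that, in every order, the issued requests and Det's answers to them form a play of Adv.*

*Proof.* The answer set is finite, so Adv uses a finite set $U_0$ of requests. We define finite sets $V_i$ and $Y_i$ for $i=1,\dots,n$. Let $V_i$ consist of the sequences of length less than $n$ over
$$Y_1\cup\dots\cup Y_{i-1}\cup\{i+1,\dots,n\}.$$
Let $Y_i$ consist of the items $(i,T)$ in which $T$ is a partial map from $V_i$ to $U_0$.

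Choose $x_n,x_{n-1},\dots,x_1$ in that order. Suppose that $x_{i+1},\dots,x_n$ are fixed. For $u\in V_i$, obtain an item sequence $\hat u$ by replacing each integer entry $j$ by $x_j$. Apply Adv to Det's answers on $\hat u$. Let $T_i(u)$ be the resulting request, or leave it undefined if Adv stops. Put $x_i=(i,T_i)\in Y_i$.

Now present $x_1,\dots,x_n$ in any order. When $x_i$ arrives after a prefix $\sigma$, its view $u$ lies in $V_i$ and satisfies $\hat u=\sigma$. So $x_i$ issues the request that Adv would make next, or is idle if Adv has stopped. ∎

**Theorem 6.** *Let $G$ be a game with finitely many answers.*

1. *Every algorithm for $G$ yields an algorithm for $G^*$ with the same guarantee under adversarial order and no additional random bits.*
2. *Suppose that a deterministic algorithm for $G^*$ is $(\rho,\beta)$-competitive in the ROM on sets of distinct items. Then $G$ has a deterministic $(\rho,\beta)$-competitive algorithm under adversarial order.*

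*Proof.* For (1), run the algorithm on the issued requests. These depend only on the input sequence, so the adversary remains oblivious.

For (2), we use the standard determinacy argument of [5]. A *position* of $G$ is a sequence of requests together with answers to them. Call it *bad* if it is infeasible or violates the $(\rho,\beta)$ inequality. Call it *lost* if the adversary can force a bad position from it within a bounded number of steps, possibly zero.

The answer set is finite. So at a position that is not lost, every request has an answer leading to another position that is not lost. If the empty position is not lost, this gives the required algorithm for $G$.

Otherwise there is an adaptive adversary of some length $n$ all of whose plays are bad. Apply Lemma 5 to it and the given algorithm for $G^*$. That algorithm is always feasible, so it violates the $(\rho,\beta)$ inequality in every order of the resulting items. Averaging over the orders contradicts the hypothesis. ∎

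**Corollary 7.** *There is a stable game with two answers and the following properties.*

- *Two deterministic algorithms satisfy $\mathrm{Alg}_0(\sigma)+\mathrm{Alg}_1(\sigma)=\mathrm{Opt}(\sigma)$ for every $\sigma$. Thus one fair bit gives ratio 2.*
- *For every $n$ and every deterministic algorithm, there are $n$ distinct items on which, in every order, $\mathrm{Opt}=n-1$ and the algorithm has value 0.*

*Proof.* Let $G$ be bit guessing. Requests and answers are bits, and the value is the number of indices $t$ with $a_t=r_{t+1}$. In $G^*$, let $\mathrm{Alg}_b$ always answer $b$. For the second property, apply Lemma 5 to the adversary given by $r_1=0$ and $r_{t+1}=1-a_t$. ∎

## 4 The Price of Determinism

### 4.1 Symmetric Games with $q$ Answers

We do not extract bits and pass them to the randomized algorithm. Instead, we reproduce the distribution of its outcome. After $t$ distinct items there are $t!$ equally likely histories but only $q^t$ outcomes, so we can divide the histories among the outcomes in almost the right proportions. Elias [11] uses equally likely arrangements in a related way to generate unbiased bits. Our integrality argument is in the spirit of the flow rounding that Aggarwal et al. [1] use to derandomize auctions.

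For a multiset $P$, let $\mathrm{Ord}(P)$ be the set of its distinct arrangements, and let $M(P)=|\mathrm{Ord}(P)|$. Fix an algorithm. For an outcome $w$ whose items form $P$, an item $x$ and an answer $a$, define
$$N(w)=\sum_{\sigma\in\mathrm{Ord}(P)}\Pr[\text{the outcome on }\sigma\text{ is }w],$$
$$N(w,x,a)=\sum_{\sigma\in\mathrm{Ord}(P)}\Pr[\text{the outcome on }\sigma\text{ is }w\text{, and the last answer on }\sigma x\text{ is }a].$$
On a random order of $P$, the outcome is $w$ with probability $N(w)/M(P)$. We have $N(\emptyset)=1$ and
$$\sum_aN(w,x,a)=N(w).\tag{1}$$
Splitting a nonempty outcome $w'$ according to the last item and answer gives
$$N(w')=\sum_{(x,a)}N\big(w'-(x,a),\,x,\,a\big),\tag{2}$$
where the sum is over the distinct pairs in $w'$.

**Lemma 8.** *Suppose that all the numbers $N(w,x,a)$ of a randomized algorithm are integers. Then some deterministic rule has the same distribution of outcomes in the ROM on every multiset.*

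*Proof.* We define the rule by induction on the length of the input. Suppose that for each outcome $w$ of size $t$, exactly $N(w)$ sequences lead the rule to $w$. For each item $x$, split these sequences into groups of sizes $N(w,x,a)$, one group for each answer $a$. This is possible by (1). When $x$ follows a sequence in group $a$, the rule answers $a$. By (2), the induction hypothesis now holds for size $t+1$. ∎

Let Alg be a randomized algorithm with $q$ answers, one of which is designated $\bot$. We make its numbers integral by occasionally *erasing* an answer, that is, replacing it by $\bot$. The resulting randomized algorithm, Erase, has an integer parameter $k\ge0$. It runs Alg on the true input and never informs it of an erasure. For an outcome $w$ on $P$, put
$$Z(w,x,a)=\sum_{\sigma\in\mathrm{Ord}(P)}\Pr[\text{Erase has outcome }w\text{ on }\sigma\text{, and Alg's last answer on }\sigma x\text{ is }a].$$
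This quantity depends only on the first $|P|$ steps of Erase, so the following definition is not circular.

> **Algorithm 1: Erase**
>
> On the arrival of $x$, let $w$ be the outcome of Erase so far.
>
> 1. Let $a$ be Alg's answer to $x$, and let $Z=Z(w,x,a)$.
> 2. If $|w|<k$, or $a=\bot$, or $Z=0$, answer $\bot$.
> 3. Otherwise answer $a$ with probability $\lfloor Z\rfloor/Z$, and $\bot$ with the remaining probability.

Define
$$\lambda_q=\min_{k\ge0}\left(k+\frac{(q-1)e^q}{k!}\right).$$
Taking $k=3$ gives $\lambda_2<4.24$. For fixed $\varepsilon>0$ and $k=\lceil(1+\varepsilon)q/\ln q\rceil$, we have $\ln k!\ge(1+\varepsilon-o(1))q$. Hence $\lambda_q\le(1+o(1))\,q/\ln q$. From now on, Erase uses the minimizing $k$.

**Theorem 9.** *For every randomized algorithm with $q$ answers, some deterministic rule Det has the same distribution of outcomes as Erase in the ROM on every multiset. On every set of distinct items, the expected number of erasures is at most $\lambda_q$. Consequently, every stable symmetric game with $q$ answers has price of determinism at most $\lambda_q$.*

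*Proof.* Consider the numbers $N$ of Erase. For $a\ne\bot$, the number $N(w,x,a)$ is either $0$ or $\lfloor Z(w,x,a)\rfloor$. If $N(w)$ is an integer, then so is $N(w,x,\bot)$, by (1). Induction using (2) shows that all the numbers are integers. Lemma 8 now gives Det.

Let $t\ge k$. Condition on the multiset $P$ of the first $t$ items and on the next item $x$. The prefix is then uniform on $\mathrm{Ord}(P)$. Let $W(P)$ be the set of outcomes that Erase can have on $P$. The probability of an erasure at step $t+1$ is
$$\frac1{M(P)}\sum_{w\in W(P)}\sum_{a\ne\bot}\big(Z(w,x,a)-\lfloor Z(w,x,a)\rfloor\big)\le\frac{(q-1)\,|W(P)|}{M(P)}.\tag{3}$$

For distinct items, $M(P)=t!$. Every outcome in $W(P)$ gives the answer $\bot$ to at least $k$ items, so $|W(P)|\le\binom tkq^{t-k}$. The expected number of erasures is therefore at most
$$k+(q-1)\sum_{t\ge k}\frac{q^{t-k}}{k!\,(t-k)!}=k+\frac{(q-1)e^q}{k!}=\lambda_q .$$

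In a stable game, Erase is feasible and loses at most 1 per erasure. Each outcome of Det is an outcome of Erase on some order of the same items. If the game is also symmetric, it follows that Det is feasible and has the same expected value as Erase. ∎

### 4.2 Games with $L$-Bit Items

We now drop both symmetry and the bound on the number of answers, and assume instead that $|U|\le2^L$. The first few items will select a deterministic algorithm from a fixed table.

We find the table by the sampling argument of Newman [20], which has also been used for advice complexity [7, 19]. Using part of the input as the seed follows Goldreich and Wigderson [12]. The feature particular to the ROM is that one prefix length works for all $n$.

**Theorem 10.** *Let $k\ge3$ be the least integer with $k!\ge2(L+1)k^3$. Every stable game with at most $2^L$ items has price of determinism at most $k=(1+o(1))\ln L/\ln\ln L$.*

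*Proof.* For each sequence $\tau$ of $k$ items, independently draw a deterministic algorithm $\mathrm{Alg}_\tau$ from Alg. Let Det answer $\bot$ to the first $k-1$ items. From the $k$-th item onward, Det answers as $\mathrm{Alg}_\tau$ does on the whole input so far, where $\tau$ consists of the first $k$ items. Stability ensures that Det is feasible.

Fix a set $S$ of $n$ distinct items. On any order of $S$, every feasible value is within $n$ of the value of the all-$\bot$ sequence. If $n<k$, Det therefore loses less than $k$.

Suppose that $n\ge k$. There are $R=n(n-1)\cdots(n-k+1)$ equally likely prefixes $\tau$. Let $X_\tau$ be the average value of $\mathrm{Alg}_\tau$ over the orders of $S$ that begin with $\tau$. Over the random choice of the table, the $X_\tau$ are independent, and each lies in a fixed interval of length $2n$. Their mean $\bar X$ has expectation $\mathrm{Alg}(S)$.

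The ratio $R/n^3$ is nondecreasing for $n\ge k$, so $R/n^3\ge k!/k^3\ge2(L+1)$. Hoeffding's inequality gives
$$\Pr\big[\bar X<\mathrm{Alg}(S)-1\big]\le e^{-R/(2n^2)}\le e^{-(L+1)n}.$$
There are at most $2^{Ln}$ sets of size $n$, and $\sum_{n\ge3}2^{Ln}e^{-(L+1)n}<1$. Hence one table satisfies $\bar X\ge\mathrm{Alg}(S)-1$ for all sets $S$ with $|S|\ge k$. For this table,
$$\mathrm{Det}(S)\ge\bar X-(k-1)\ge\mathrm{Alg}(S)-k.\qquad∎$$

Set cover is a stable symmetric game with $L=m$. An answer is either a set containing the element or $\bot$, and the cost is the number of different sets named plus the number of answers $\bot$. Theorem 10 thus shows that the gap in Theorem 2 requires $m\ge2^{\Omega(n\log n)}$.

### 4.3 Matching Lower Bounds

Lemma 1 produces items that are far too long to match Theorem 10. We obtain shorter ones by spreading the information that defeats the algorithm over all $n$ items.

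Let $n\ge2$, let $\mathbb F$ be a field of characteristic 2 and size $Q\ge n^2$, and let $s=2^{n+2}$. For $c=(c_1,\dots,c_n)\in(\mathbb F^s)^n$, the *generalized inner product* is
$$g(c)=\sum_{l=1}^s\prod_{i=1}^nc_{i,l}.$$
A *cylinder intersection* is a set $C_1\cap\dots\cap C_n$ in which membership in $C_i$ does not depend on $c_i$. The next lemma is a form of the discrepancy bound of Babai, Nisan and Szegedy [3].

**Lemma 11.** *If a cylinder intersection $C$ contains at least a $1/Q$ fraction of $(\mathbb F^s)^n$, then $g(C)=\mathbb F$.*

*Proof.* See Appendix A. ∎

**Theorem 12.** *There are stable symmetric games with $q$ answers whose price of determinism is at least $(1-o(1))\,q/\ln q$. There are also stable symmetric games with at most $2^L$ items whose price is at least $(1-o(1))\ln L/\ln\ln L$.*

*Proof.* Fix $n,q\ge2$ and let $Q=2^b$, where $b=n\cdot n!\,\lceil\log_2q\rceil$. Note that $Q\ge n^2$. A *list* is a family of $n!$ words in $[q]^n$, indexed by the permutations of $[n]$. There are at most $Q$ lists, so we can fix a surjection $\Lambda$ from $\mathbb F$ onto the set of lists.

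The items are the pairs $(i,c_i)\in[n]\times\mathbb F^s$. The answer set is $[q]$, and all answers are feasible. An input is *complete* if it has exactly one item for each index $i$. On a complete input, let $z\in[q]^n$ have as its $i$-th letter the answer given to the item of index $i$. The value is the Hamming distance from $z$ to the nearest word of $\Lambda(g(c))$. All other inputs have value 0. This game is symmetric, and it is stable with any letter as $\bot$.

**Deterministic algorithms.** Fix a deterministic algorithm. For each $c$ and each permutation $\pi$, present the items in the index order $\pi(1),\dots,\pi(n)$. Take the resulting word, reset its letter in position $\pi(n)$ to 1, and call it $z_\pi(c)$. The algorithm is online, so $z_\pi(c)$ does not depend on $c_{\pi(n)}$.

Let $Z^*$ be the most frequent value of the list $(z_\pi(c))_\pi$. The set $C$ of tuples $c$ that produce $Z^*$ is a cylinder intersection of density at least $1/Q$. By Lemma 11, some $c\in C$ satisfies $\Lambda(g(c))=Z^*$. On the corresponding $n$ distinct items, the algorithm has value at most 1 in every order.

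**A randomized algorithm.** Answer each item independently and uniformly. On every complete input and in every order, a union bound gives
$$\Pr[\text{value}\le d]\le n!\binom ndq^{-(n-d)}.\tag{4}$$

For the first claim, take $n=q$ and $d=\lfloor(1-\varepsilon)q/\ln q\rfloor$ with fixed $\varepsilon\in(0,1)$. Then $q!/q^q=e^{-q+o(q)}$, $\binom qd=e^{o(q)}$ and $q^d\le e^{(1-\varepsilon)q}$. So (4) tends to 0, and the price is at least $(1-o(1))d-1$. Since $\varepsilon$ is arbitrary, the claim follows.

For the second claim, take $q=n^2\,n!$ and $d=n-1$. Then (4) is at most $1/n$, so the expected value is at least $n-1$ and the price is at least $n-2$. An item has $L_n=\lceil\log_2n\rceil+sb$ bits, and $\ln L_n=(1+o(1))\,n\ln n$. The largest $n$ with $L_n\le L$ is therefore $(1+o(1))\ln L/\ln\ln L$. ∎

### 4.4 Applications

In *online vector balancing*, vectors in $\mathbb R^d$ of Euclidean norm at most 1 arrive, and each must be given a sign. For $d\ge2$, an adversary can force the signed sum of any deterministic algorithm to have norm $\sqrt n$. It does so by always presenting a unit vector orthogonal to the current sum.

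**Corollary 13.** *There is a deterministic algorithm whose signed sum has expected Euclidean norm at most $10\sqrt d+9$ in the ROM, on every finite set of distinct vectors of norm at most 1.*

*Proof.* Kulkarni, Reis and Rothvoss [17, Theorem 1] give a randomized algorithm whose signed sum $X$ satisfies $\mathbb E\exp(\langle X,u\rangle^2/100)\le2$ for every unit vector $u$ and every input sequence. Hence $\mathbb E\|X\|_2\le10\sqrt d$. Apply Theorem 9 with $q=2$ and $\bot=+1$. Each erasure changes the norm by at most 2, and $2\lambda_2<9$. ∎

In *online edge coloring*, the edges of a simple graph arrive and must be properly colored. The vertex set $V$ and the maximum degree $\Delta$ are known. Under adversarial order, deterministic algorithms need $2\Delta-1$ colors when $\Delta$ is at most a small constant times $\log|V|$ [4].

**Corollary 14.** *If $\Delta=\omega(\sqrt{\log|V|})$, there is a deterministic edge-coloring algorithm that uses $(1+o(1))\Delta$ colors in expectation in the ROM.*

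*Proof.* In this range, Blikstad et al. [6, Result 1.2] give a randomized algorithm that uses at most $c=(1+o(1))\Delta$ colors with probability $1-o(1)$ on every input sequence. Number its colors in order of first use, and replace all colors above $c$ by a single answer "overflow". Add an answer $\bot$ and apply Theorem 9 with $q=c+2$.

Every outcome of Det arises by erasure from an outcome of the randomized algorithm, so Det uses the colors $1,\dots,c$ properly. Color the remaining edges greedily from a separate palette. This takes at most one new color per edge, and at most $2\Delta-1$ colors in all. The expected total is at most
$$c+\lambda_{c+2}+o(1)\cdot2\Delta=(1+o(1))\Delta.\qquad∎$$

## 5 Going Beyond Distinct Items

The main extraction process of [8] assumes only that the items are not all identical. A quantitative form of that assumption suffices for our simulation. Define the *diversity* $r(S)$ of a multiset to be its size minus its largest multiplicity.

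**Theorem 15.** *For every $q$ there is a constant $C_q$ such that, in every stable symmetric game with $q$ answers, the algorithm of Theorem 9 satisfies*
$$\mathrm{Det}(S)\ge\mathrm{Alg}(S)-C_q\,\frac{|S|}{r(S)+1}$$
*on every multiset $S$.*

*Proof.* See Appendix B. ∎

In particular, the loss is $o(n)$ on $n$ items as soon as the diversity tends to infinity, however slowly.

The dependence on the diversity cannot be improved. Fix $1\le r\le n/4$ and put $\ell=\lfloor n/(4r)\rfloor$. Consider inputs consisting of $n-r$ copies of a blank item and $r$ copies of a bit $b$. The answers are bits, and the value is $\max\{0,\ell/2-e\}$, where $e$ counts the answers different from $b$. All other inputs have value 0.

Answering every item with the same fair bit earns $\ell/4$. Given a deterministic algorithm, choose $b$ to disagree with at least half of its answers on $\ell$ initial blanks. The input begins with $\ell$ blanks with probability at least $3/4$, so the algorithm earns at most $\ell/8$. The loss is $\Omega(n/r)$.

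## 6 Conclusions

Randomized algorithms under adversarial order can be unboundedly better than deterministic algorithms in the ROM, even for stable problems with distinct items. For such problems, an unbounded additive gap requires items of unbounded length. It also requires either unboundedly many answers or a failure of symmetry, and each of these two permits a gap.

Three questions remain. First, consider set cover on distinct elements when half of the $m$ sets contain every element. Proposition 3 and Theorem 10 place the deterministic ROM ratio between $\Omega(\log\log m)$ and $O(\log m/\log\log m)$. What is its true order?

Second, our simulations sum over all orders of a prefix or rely on a table found by the probabilistic method. When can an efficient randomized algorithm be simulated efficiently with a comparable loss?

Finally, we have not treated the real-time random-order model of [8], in which release times are not permuted. Is there a natural scheduling problem with distinct jobs that gives an unbounded separation in that model?

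## Appendix

### A The Generalized Inner Product on Cylinder Intersections

*Proof of Lemma 11.* We use the following standard inequality, which follows from $n$ applications of Cauchy–Schwarz [3, 21]. Let $\varphi$ be a $\pm1$-valued function on a product of $n$ finite sets, and let $C$ be a cylinder intersection. Then
$$\big|\mathbb E_c[\varphi(c)\mathbf 1_C(c)]\big|^{2^n}\le\mathbb E_{c^0,c^1}\prod_{u\in\{0,1\}^n}\varphi(c_1^{u_1},\dots,c_n^{u_n}),$$
where $c$, $c^0$ and $c^1$ are independent and uniform.

Let $\chi$ be a nontrivial additive character of $\mathbb F$. It takes the values $\pm1$, so we may put $\varphi=\chi\circ g$. Since $g$ is additive in each argument, the product on the right equals $\chi(g(c^0+c^1))$. The tuple $c^0+c^1$ is uniform.

For independent uniform $v_1,\dots,v_n\in\mathbb F$, averaging first over $v_n$ gives
$$\mathbb E\,\chi(v_1\cdots v_n)=\Pr[v_1\cdots v_{n-1}=0]\le n/Q\le Q^{-1/2}.$$
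The $s$ summands of $g$ are independent, so the right-hand side of the inequality is at most $Q^{-s/2}$. As $s=2^{n+2}$, we obtain $|\mathbb E[\chi(g(c))\mathbf 1_C(c)]|\le Q^{-2}$.

For any $v\in\mathbb F$, orthogonality of characters now gives
$$\Pr[c\in C,\ g(c)=v]=\frac1Q\sum_\chi\chi(v)\,\mathbb E[\chi(g(c))\mathbf 1_C(c)]\ge\frac1Q\left(\frac1Q-\frac{Q-1}{Q^2}\right)>0.\qquad∎$$

### B Counting Erasures on Multisets

*Proof of Theorem 15.* Let $n=|S|\ge1$ and $r=r(S)$. It suffices to show that the expected number of erasures is $O_q(n/(r+1))$. This is trivial if $r=0$, so assume that $r\ge1$. The first $k$ steps contribute at most $k=O_q(1)$, and $n\ge r+1$. For the later steps we use (3), which holds for all multisets.

**Step 1: after a prefix $P$ with $|P|\ge k$, the erasure probability is $O_q(2^{-r(P)/3})$.** Put $j=r(P)$. The claim is trivial for $j<3q$, so let $j\ge3q$. Let $\mu_1\ge\mu_2\ge\cdots$ be the multiplicities in $P$, and write $M=M(P)$. Then
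$$M=\prod_{i\ge2}\binom{\mu_1+\dots+\mu_i}{\mu_i}\ge\prod_{i\ge2}i^{\mu_i}\ge2^j,\qquad M\ge\binom{\mu_1+j}{j}\ge\frac{(\mu_1+1)^{3q}}{(3q)!}.$$

An outcome records only how many copies of each item receive each answer. Hence $|W(P)|\le\prod_i\min\{(\mu_i+1)^q,q^{\mu_i}\}$. Write $M$ as a product of three factors $M^{1/3}$, and apply one of the three lower bounds to each. This gives
$$\frac{|W(P)|}{M}\le\big((3q)!\big)^{1/3}\cdot2^{-j/3}\cdot\prod_{i\ge2}\frac{\min\{(\mu_i+1)^q,q^{\mu_i}\}}{i^{\mu_i/3}}.$$
The factors with $i\ge q^3$ are at most 1. Each of the fewer than $q^3$ other factors is at most $\sup_{\mu\ge0}(\mu+1)^q2^{-\mu/3}$, which depends only on $q$. The claim follows from (3).

**Step 2: summing over the prefixes.** We divide $S$ into two classes, keeping identical items together. Add groups of identical items to the first class until it has at least $r/2$ items. It then has fewer than $r/2+(n-r)$ items, so the second class also has at least $r/2$.

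Let $P_t$ be the multiset of the first $t$ items, and let $c_1(t)$ and $c_2(t)$ count its items in the two classes. A most frequent item of $P_t$ lies in only one class, so $r(P_t)\ge\min\{c_1(t),c_2(t)\}$.

The arrivals from a class of size $\nu$ split the times $0,1,\dots,n$ into $\nu+1$ runs, on which its count equals $0,1,\dots,\nu$ respectively. By symmetry, each run has expected length $(n+1)/(\nu+1)$. Therefore
$$\mathbb E\sum_{t=0}^n2^{-r(P_t)/3}\le\mathbb E\sum_{t=0}^n\big(2^{-c_1(t)/3}+2^{-c_2(t)/3}\big)\le\frac{2(n+1)}{(r/2+1)(1-2^{-1/3})}=O\!\left(\frac n{r+1}\right).$$
Together with Step 1, this proves the theorem. ∎
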